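\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\square$\end{trivlist}}

\title{Designing Graphs for Spatial Uniformity Is Undecidable\\ in Partially Diffusive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical linear compartments in which a prescribed set of components diffuses, each over its own weighted undirected graph, while the other components do not diffuse. We ask whether the number of compartments and the graphs can be chosen so that all solutions become spatially uniform. For commuting Laplacians, two compartments suffice whenever any number does. We show that the general question is undecidable, already for nonnegative weights and rational compartment matrices of one fixed size. From any integer polynomial we construct a linear oscillator, $N$ copies of which can be synchronized exactly when the polynomial has a zero with entries in $\{0,\ldots,N-2\}$. If the size is unrestricted and positive semidefinite Laplacians with signed weights are admitted, we deduce from $\mathrm{MIP}^*=\mathrm{RE}$ that the best convergence rate cannot even be approximated. We also exhibit a four-stage ring circuit that can be synchronized if and only if $N$ is odd. For the corresponding linear reaction-diffusion PDE, Lyapunov inequalities of Shafi decide the design question completely.
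\end{abstract}

\section{Introduction}
Cells and circuits often exchange only some of their state variables, and different variables may travel along different routes. Building on work of Arcak \cite{Arcak}, Shafi \cite{Shafi} gave Lyapunov inequalities that ensure spatial uniformity when each component has its own graph, or no graph at all. Such systems are now called multiplex networks. When their Laplacians commute, they reduce to a master stability equation \cite{Sorrentino}. Otherwise the modes remain coupled, and the stability of a given network is generally checked numerically \cite{DelGenio} \cite{Ritchie}. Shafi's inequalities see each graph through one eigenvalue, so anything they certify could also be achieved with multiples of a single graph. This suggests a design question. Do separate graphs make uniformity attainable when it is otherwise impossible, and if so, for which dynamics and with how many compartments?

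In Section 2 we show that, for linear compartments with some non-diffusing components, this question contains Hilbert's tenth problem. Hence no algorithm answers it, and the smallest synchronizing network has no computable size bound. Several static feedback design problems are known to be NP-hard \cite{BlondelTsitsiklis}, but they are decidable. Undecidability of stability is known for nonlinear polynomial vector fields \cite{Korda}, whereas all our systems are linear and time-invariant. The closest results in spirit concern statements quantified over all sizes, for graph densities \cite{HatamiNorin}, symmetric functions \cite{DebusSchabert} and quantum correlations \cite{FuEtAl} \cite{JiEtAl}. We borrow from \cite{HatamiNorin} the idea of enforcing integrality by a penalty. We also use linear fractional representations \cite{ZhouEtAl}, the ladder argument for the quantum harmonic oscillator, and stabilization by rotation \cite{CrauelEtAl}. The difficulty particular to our setting is that each Laplacian enters the dynamics once, linearly, and is constrained only through Hurwitz stability, an open condition.

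In Section 3 we analyze a small ring circuit whose synchronizability depends on the parity of $N$. Parity effects are known for a single non-symmetric interconnection matrix, where they arise from complex eigenvalues \cite{HaraEtAl}. Here all graphs are undirected. Section 4 treats linear reaction-diffusion PDEs with no-flux boundary conditions, where the design question has a simple answer. Section 5 records what remains open.

\section{Designing graphs for diffusively coupled systems of ODEs}
We study the model of \cite{Shafi} with a linear vector field, in which only the first $m$ of the $n$ components diffuse:
\begin{equation}
\dot x=\Big(I_N\otimes J-\sum_{k=1}^m L_k\otimes E_k\Big)x,\qquad E_k=e_ke_k^T .
\label{eq:sys}
\end{equation}
Here $x$ stacks the states $x_1,\ldots,x_N\in\mathbb R^n$, with $N\ge2$. Each $L_k$ is a \emph{generalized Laplacian}, that is, a symmetric positive semidefinite matrix with $L_k1_N=0$. Its \emph{weights} are the negatives of its off-diagonal entries. The network \emph{synchronizes} if $x_i(t)-x_j(t)\to0$ for all solutions and all $i,j$.

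Put $d=N-1$, let the columns of $Q$ be an orthonormal basis of $1_N^\perp$, and set $\hat L_k=Q^TL_kQ$. Every positive semidefinite $d\times d$ matrix arises in this way. The network synchronizes if and only if
\begin{equation}
M=J\otimes I_d-\sum_{k=1}^m E_k\otimes\hat L_k
\end{equation}
is Hurwitz. If the $L_k$ commute, and in particular if $m=1$, then $M$ splits into blocks $J-\sum_k\lambda_kE_k$ with $\lambda_k\ge0$. Each block is realized by two compartments, so $N=2$ suffices whenever any $N$ does. The general case is very different.

\begin{proposition}
For all $\nu,\mu\ge1$ there are integers $m<n$ and an algorithm with the following property. Given $p\in\mathbb Z[a_1,\ldots,a_\nu]$ of degree at most $\mu$, it returns $J\in\mathbb Q^{n\times n}$ such that, for every $N\ge2$, the following are equivalent:
\begin{enumerate}
\item[(i)] $p$ has a zero in $\{0,\ldots,N-2\}^\nu$;
\item[(ii)] (\ref{eq:sys}) synchronizes for some Laplacians with all weights positive;
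\item[(iii)] (\ref{eq:sys}) synchronizes for some generalized Laplacians.
\end{enumerate}
Every solution of the isolated compartment $\dot x=Jx$ converges to a $2\pi$-periodic solution. \hfill$\square$
\label{prop:main}
\end{proposition}

The proof uses two lemmas. The first builds a compartment that imposes several matrix conditions on the same Laplacians, one at each of its resonant frequencies. The second encodes $p$ in matrix relations. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A \emph{contraction} has $\|\cdot\|\le1$. The letter $K$ denotes rational constants that can be computed from the fixed data and may change from line to line. They never depend on $d$ or on the matrix variables. Constant matrices act on block matrices through $\otimes I_d$.

Let $X_1,\ldots,X_g$ be real symmetric $d\times d$ contractions and let $X=\diag(X_1,\ldots,X_g)$. A \emph{test} is a $d\times d$ matrix function
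\begin{equation}
r(X)=c^TX(I-GX)^{-1}b,\qquad b,c\in\mathbb Q(\ii)^g,\quad G\in\mathbb Q(\ii)^{g\times g},\quad \|G\|\le\tfrac14 .
\end{equation}
If $r_1$ and $r_2$ use disjoint sets of variables, then $r_1+r_2$ is a test with $G=G_1\oplus G_2$. For any rational $\delta>0$, the product $r_1r_2$ is represented by
\[
b=\begin{bmatrix}0\\ b_2\end{bmatrix},\qquad c=\begin{bmatrix}c_1/\delta\\0\end{bmatrix},\qquad
G=\begin{bmatrix}G_1&\delta b_1c_2^T\\0&G_2\end{bmatrix}.
\]
By induction, a formula built from variables by sums, products and scalar multiples is a test, with $\|G\|$ as small as we like, provided that no variable occurs twice.

\begin{lemma}
Let $r_1,\ldots,r_q$ be tests in $g$ variables and let $\kappa>0$ be rational. Put $m=2g$ and $n=m(4q+1)+2q$. One can compute $J\in\mathbb Q^{n\times n}$, with characteristic polynomial $(s+1)^{n-2q}\prod_{\omega=1}^q(s^2+\omega^2)$, such that the following hold for every $N=d+1\ge2$.
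\begin{enumerate}
\item[(a)] If (\ref{eq:sys}) synchronizes for some generalized Laplacians, then some $X$ satisfies $\re\tr r_\omega(X)<\kappa\|r_\omega(X)\|_F^2$ for all $\omega$.
\item[(b)] Suppose that $X(t)\to0$ and $\lambda(t)\to0^+$ as $t\to0$, and that each $r_\omega(X(t))/\lambda(t)$ tends to a Hurwitz matrix. Then (\ref{eq:sys}) synchronizes for some Laplacians with all weights positive. \hfill$\square$
\end{enumerate}
\label{lem:real}
\end{lemma}

\begin{proof}
Given generalized Laplacians, define
\[
\hat L=\diag(\hat L_k),\qquad T=\diag(T_k)=\hat L(I+\hat L)^{-1},\qquad X_k=T_k-T_{g+k}.
\]
The $T_k$ lie between $0$ and $I$, so the $X_k$ are contractions. Replace the data $b,c,G$ of each test by
\[
\begin{bmatrix}b\\ b\end{bmatrix},\qquad\begin{bmatrix}c\\-c\end{bmatrix},\qquad\begin{bmatrix}G&-G\\G&-G\end{bmatrix}.
\]
Then $\|G_\omega\|\le\frac12$, and comparing Neumann series gives $r_\omega(X)=c_\omega^TT(I-G_\omega T)^{-1}b_\omega$.

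\emph{Construction of $J$.} For rational $\epsilon\in(0,1]$, consider the $m\times m$ transfer function
\[
\mathcal G(s)=\sum_{j=1}^{4q+1}\frac{\Gamma_j}{(s+1)^j}
-\epsilon\sum_{\omega=1}^q\Big(\frac{b_\omega c_\omega^T}{s-\ii\omega}+\frac{\bar b_\omega\bar c_\omega^T}{s+\ii\omega}\Big),
\qquad \Gamma_1=I+2\epsilon\sum_\omega\re(b_\omega c_\omega^T).
\]
The terms with $j\ge2$ form an arbitrary polynomial of degree less than $4q$, divided by $(s+1)^{4q+1}$. By Hermite interpolation at the points $\pm\ii\omega$ with conjugate data, there are real rational $\Gamma_j$, affine in $\epsilon$, such that
\begin{equation}
\mathcal G(\ii\omega+z)=I-G_\omega-z^2R_\omega(z)-\frac\epsilon z\,b_\omega c_\omega^T
\label{eq:laurent}
\end{equation}
with $R_\omega$ holomorphic for $|z|<1$. Choose a rational $\delta\in(0,\frac14]$, independent of $\epsilon$, such that $G_\omega(z)=G_\omega+z^2R_\omega(z)$ has norm at most $\frac34$ for $|z|\le\delta$.

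Realize $\mathcal G(s)=C(sI-A)^{-1}B$ over $\mathbb Q$. For the first sum we use a chain of $4q+1$ first-order blocks of size $m$, and for each $\omega$ we use one $2\times2$ block. Since $CB=\lim_{s\to\infty}s\mathcal G(s)=I$, the columns of $B$ and a basis of $\ker C$ together form a basis of $\mathbb Q^n$. In this basis $B^T=C=[I_m\ \ 0]$, and we let $J$ be the matrix of $A$. Then
\begin{equation}
\det(sI-M)=\det(sI-J)^d\,\det(I+\mathcal G(s)\hat L).
\label{eq:det}
\end{equation}

\emph{Eigenvalues near $\ii\omega$.} We drop the index $\omega$ and write $s=\ii\omega+z$ with $|z|\le\delta$. By (\ref{eq:laurent}),
\[
I+\mathcal G(s)\hat L=\Big(I-G(z)T-\frac\epsilon z\,bc^TT\Big)(I+\hat L).
\]
The resolvent identity gives $c^TT(I-G(z)T)^{-1}b=r+z^2\Xi(z)$, where $r=r(X)$ and $\Xi$ is holomorphic with $\|\Xi\|\le K$. Put $\Psi(z)=(I-\epsilon z\Xi(z))^{-1}$. Fix $\epsilon\le\kappa\delta/4$ so small that, for all $d$ and $T$, we have $\|\Psi\|\le2$ and $2\epsilon\|r\|\le\delta/2$. Then $\|\Psi(z)-I\|\le K\epsilon|z|$. The function $\det(sI-J)$ has a simple zero at $z=0$. Factoring out $I-G(z)T$ in (\ref{eq:det}), we find that $\det(sI-M)$ is a nonvanishing holomorphic function times
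\begin{equation}
\det\big(zI-\epsilon\Psi(z)r\big).
\label{eq:cluster}
\end{equation}
On $|z|=\delta$, the matrix $Y(z)=\epsilon\Psi(z)r/z$ has norm at most $\frac12$. There (\ref{eq:cluster}) equals $z^d\exp(-\sum_{j\ge1}\tr Y^j/j)$. By the argument principle it has exactly $d$ zeros $z_1,\ldots,z_d$ in the disc, and
\[
z_1+\cdots+z_d=\sum_{j\ge1}\frac1{2\pi\ii j}\oint_{|z|=\delta}\tr Y(z)^j\,dz .
\]
The first term is $\epsilon\tr r$. For $j\ge2$ we have $|\tr Y^j|\le2^{2-j}\|Y\|_F^2$, and $\|Y\|_F\le2\epsilon\|r\|_F/\delta$. Hence
\begin{equation}
|z_1+\cdots+z_d-\epsilon\tr r|\le\frac{4\epsilon^2}{\delta}\|r\|_F^2 .
\label{eq:trace}
\end{equation}
If $M$ is Hurwitz, every $z_j$ has negative real part, and (a) follows.

For (b), put $\alpha=\max_k\|X_k(t)\|^{1/2}$, which is positive for small $t$. Choose $T_k=\alpha I+X_k(t)$ and $T_{g+k}=\alpha I$ for $k\le g$. The corresponding Laplacians are
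\[
L_k=QT_k(I-T_k)^{-1}Q^T=\alpha\Big(I_N-\frac1N1_N1_N^T+o(1)\Big),
\]
so their weights are positive for small $t$. Since $M\to J\otimes I_d$, exactly $(n-2q)d$ eigenvalues of $M$ tend to $-1$. Let $r^0$ be the limit of $r/\lambda$. After the substitution $z=\epsilon\lambda w$ and division by $(\epsilon\lambda)^d$, the function (\ref{eq:cluster}) converges locally uniformly to $\det(wI-r^0)$. Its $d$ zeros therefore have negative real part for small $t$. This holds for every $\omega$, and the eigenvalues near $-\ii\omega$ are the conjugates of those near $\ii\omega$. Thus $M$ is Hurwitz.
\end{proof}

Next we encode the polynomial $p(a)=\sum_{|\beta|\le\mu}p_\beta a^\beta$. Take symmetric variables $W$, $H_0$ and $A_l,B_l$ for $1\le l\le\nu$, and abbreviate
\[
V_l=A_lB_l,\qquad H_l=V_l^TV_l,\qquad
\tilde p(H)=\sum_{|\beta|\le\mu}p_\beta\,H_0^{\mu-|\beta|}H_1^{\beta_1}\cdots H_\nu^{\beta_\nu}.
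\]
Let $\rho_1,\rho_2,\ldots$ be the following finite list of polynomials in these variables:
\begin{equation}
\begin{gathered}
{}[H_l,H_{l'}]\quad(0\le l<l'\le\nu),\qquad (H_0-W)W,\qquad \tilde p(H)W,\\
[H_0,V_l],\qquad H_lV_l-V_l(H_l-H_0)\qquad(1\le l\le\nu).
\end{gathered}
\label{eq:rel}
\end{equation}
When they vanish, $V_l$ lowers $H_l$ by one unit $H_0$, and $W$ selects vectors on which $\tilde p(H)$ vanishes. We need a quantitative form of this picture that holds at every scale and in every dimension. Set
\[
\eta^2=\sum_j\|\rho_j\|_F^2,\qquad D=10\mu+1 .
\]

\begin{lemma}
There is a rational constant $K_1>0$, computable from $p$ and independent of $d$, with the following property. If $p$ has no zero in $\{0,\ldots,d-1\}^\nu$, then $\|W^D\|_F\le K_1\eta$ for all real symmetric $d\times d$ contractions $W,H_0,A_l,B_l$. \hfill$\square$
\label{lem:ladder}
\end{lemma}

\begin{proof}
For $\theta\in(0,1]$, let $k=k(\theta)$ be the number of eigenvalues of $W$ of modulus at least $\theta$, counted with multiplicity. Put $\tau=\tau_0\theta^\mu$. The constant $\tau_0\le\frac15$ will be taken small in terms of constants $K$ that do not depend on it. We claim that
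\begin{equation}
k(\theta)\le\tau^{-20}\eta^2 .
\label{eq:count}
\end{equation}
This proves the lemma, since $\tr W^{2D}=\int_0^12D\theta^{2D-1}k(\theta)\,d\theta\le D\tau_0^{-20}\eta^2$. Suppose instead that $\eta^2<\tau^{20}k$, and put $j_*=\lceil4/\theta\rceil\le1/\tau$. We repeatedly use the identity
\begin{equation}
\|[\phi(H),Y]\|_F^2=\sum_{i,j}|\phi(\lambda_i)-\phi(\lambda_j)|^2|Y_{ij}|^2 ,
\label{eq:comm}
\end{equation}
written in an orthonormal eigenbasis of a symmetric matrix $H$ with eigenvalues $\lambda_i$.

\emph{Normalizing the lowering operators.} Let $\psi(\lambda)=\max(\lambda,\tau)^{-1/2}$, which is bounded by $\tau^{-2}$ and has Lipschitz constant at most $\tau^{-2}$. Put $U_l=V_l\psi(H_l)$. Then $U_l^TU_l=\min(H_l/\tau,1)$, so $U_l$ is a contraction. Define $Z_{l,j}=H_lU_l^j-U_l^j(H_l-jH_0)$. We have
\[
\begin{aligned}
Z_{l,1}&=\big(H_lV_l-V_l(H_l-H_0)\big)\psi(H_l)-V_l[H_0,\psi(H_l)],\\
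[H_0,U_l]&=[H_0,V_l]\psi(H_l)+V_l[H_0,\psi(H_l)],\\
Z_{l,j+1}&=Z_{l,j}U_l+U_l^j\big(Z_{l,1}-j[H_0,U_l]\big).
\end{aligned}
\]
By (\ref{eq:comm}), the first two matrices have Frobenius norm at most $2\eta\tau^{-2}$. Therefore
\begin{equation}
\|Z_{l,j}\|_F\le2j^2\eta\tau^{-2}\le2\eta\tau^{-4}\qquad(j\le j_*).
\label{eq:Z}
\end{equation}

\emph{Selecting an approximate joint eigenvector.} Put $\sigma=\tau^5$ and $\phi_t(\lambda)=(\pi\sigma^2)^{-1/4}e^{-(\lambda-t)^2/(2\sigma^2)}$. These functions satisfy
\[
\int\phi_t(\lambda)^2dt=1,\qquad\int(\lambda-t)^2\phi_t(\lambda)^2dt\le\sigma^2,\qquad
\int(\phi_t(\lambda)-\phi_t(\lambda'))^2dt\le\frac{(\lambda-\lambda')^2}{\sigma^2}.
\]
For $h\in\mathbb R^{\nu+1}$, let $\Phi_h=\phi_{h_0}(H_0)\cdots\phi_{h_\nu}(H_\nu)$. For a matrix function of $h$, write $\|Y_h\|_*^2=\int\|Y_h\|_F^2\,dh$. We integrate out the factors of $\Phi_h$ one at a time, starting from the outside. For constant $Y$ this gives
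\begin{equation}
\|Y\Phi_h\|_*=\|\Phi_hY\|_*=\|Y\|_F,\qquad
\|[Y,\Phi_h]\|_*\le\frac1\sigma\sum_{l=0}^\nu\|[Y,H_l]\|_F,
\label{eq:frame}
\end{equation}
where the inequality also uses the product rule for commutators and (\ref{eq:comm}).

Let the columns of $\mathcal U$ be orthonormal eigenvectors for the $k$ selected eigenvalues, so that $W\mathcal U=\mathcal U\Lambda$ with $\Lambda$ diagonal. Then $\|\Phi_h\mathcal U\|_*^2=k$. Commuting $H_l$ past the first $l$ factors of $\Phi_h$, we obtain
\[
\|(H_l-h_l)\Phi_h\mathcal U\|_*\le\sigma\sqrt k+K\eta/\sigma\qquad(0\le l\le\nu).
\]
Since $\mathcal U=W\mathcal U\Lambda^{-1}$, both $H_0\mathcal U-\mathcal U\Lambda$ and $\tilde p(H)\mathcal U$ have Frobenius norm at most $\eta/\theta\le\eta/\sigma$. Also $\|[\tilde p(H),H_l]\|_F\le K\eta$. Hence (\ref{eq:Z}) and (\ref{eq:frame}) yield
\[
\|H_0\Phi_h\mathcal U-\Phi_h\mathcal U\Lambda\|_*+\|\tilde p(H)\Phi_h\mathcal U\|_*\le K\eta/\sigma,
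\qquad \sum_{l\ge1}\sum_{j\le j_*}\|Z_{l,j}\Phi_h\mathcal U\|_*^2\le K\eta^2\tau^{-9}.
\]
The squares of all the norms estimated in the last two displays sum to at most $K\tau^{10}k=K\tau^{10}\|\Phi_h\mathcal U\|_*^2$. The same inequality must then hold for some single $h$ and some single column of $\Phi_h\mathcal U$. Normalize that column. We obtain a unit vector $v$ and a number $w$, with $|w|\ge\theta$, such that
\begin{equation}
|(H_l-h_l)v|,\quad|(H_0-w)v|,\quad|\tilde p(H)v|,\quad|Z_{l,j}v|\ \le\ K\tau^5
\label{eq:vec}
\end{equation}
for all the indices above. For small $\tau_0$, it follows that $|h_l|\le2$, $|h_0|\ge\theta/2$ and $|\tilde p(h)|\le K\tau^5$.

\emph{Descending the ladder.} Fix $l\ge1$, and put $v_j=U_l^jv$ and $t_j=h_l-jh_0$. Then
\[
(H_l-t_j)v_j=Z_{l,j}v+U_l^j\big((H_l-h_l)v-j(H_0-h_0)v\big).
\]
By (\ref{eq:vec}), this vector has norm at most $K\tau^4\le\tau^3$ for $j\le j_*$. If $|t_j|\ge2\tau$, the component of $v_j$ in the spectral subspace of $H_l$ for $[0,\tau]$ has norm at most $\tau^2$. In that case $|v_{j+1}|^2\ge|v_j|^2-\tau^4$. Consequently, if $j\le j_*$ and $|t_i|\ge2\tau$ for all $i<j$, then $|v_j|\ge\frac12$ and $t_j$ lies within $2\tau^3$ of an eigenvalue of $H_l$.

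The spectrum of $H_l$ lies in $[0,1]$, while $|t_0-t_{j_*}|\ge2$. So there is a least integer $a_l\in[0,j_*)$ with $|h_l-a_lh_0|<2\tau$. The numbers $t_0,\ldots,t_{a_l}$ are more than $4\tau^3$ apart, so they approximate distinct eigenvalues. This shows that $a_l\le d-1$. Finally,
\[
|h_0|^\mu|p(a)|=|\tilde p(h_0,a_1h_0,\ldots,a_\nu h_0)|\le|\tilde p(h)|+K\tau\le K\tau .
\]
Thus $|p(a)|\le2^\mu K\tau_0<1$ for small $\tau_0$. Since $p(a)$ is an integer, it is zero. This contradiction proves (\ref{eq:count}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Consider the formula
\[
F=\sum_j\rho_j^T\rho_j-\frac1{2K_1^2}W^DW^D .
\]
Write each factor as a linear combination of monomials in $W,H_0,A_l,B_l$, keeping the terms with $p_\beta=0$. Obtain $\hat F$ by replacing every occurrence of a variable with a new variable, which we call a copy. Introduce two more variables, $S$ and $Y_0$. Let $\mathcal Y$ consist of $Y_0$ and of the differences between each copy and its original. For a rational $\gamma>0$, we use the $q=|\mathcal Y|+2$ functions
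\begin{equation}
\begin{aligned}
r_F&=\gamma\hat F+\ii Y_0+(q-1)S,\\
r_S&=-S(I+S/4)^{-1},\\
r_Y&=\ii Y(I+\ii Y/8)^{-1}-S\qquad(Y\in\mathcal Y).
\end{aligned}
\label{eq:tests}
\end{equation}
These are tests. No variable occurs twice in $r_F$, and $r_S$ already has the required form. For $Y=X_j-X_k$, the first term of $r_Y$ has $b=e_j+e_k$, $c=\ii(e_j-e_k)$ and $G=-bc^T/8$. For $Y_0=X_j$ we omit $e_k$. The numbers of variables and tests depend only on $\nu$ and $\mu$.

Put $y^2=\|S\|_F^2+\sum_{Y\in\mathcal Y}\|Y\|_F^2$. For real $t$ we have
\[
\re\frac{\ii t}{1+\ii t/8}\ge\frac{t^2}9\quad(|t|\le2),\qquad
\frac{-t}{1+t/4}\ge-t+\frac{t^2}9\quad(|t|\le1).
\]
When we add the traces of the tests, the terms linear in $S$ cancel, and
\begin{equation}
\sum_\omega\re\tr r_\omega\ge\gamma\tr\hat F+\frac{y^2}9 .
\label{eq:sum}
\end{equation}

Suppose that (i) fails, and let all variables be $d\times d$ contractions. By Lemma \ref{lem:ladder}, $\tr F\ge\eta^2/2$. Each factor $\rho_j$, $\rho_j^T$ or $W^D$ has Frobenius norm at most $K\eta$, and passing to copies changes it by at most $Ky$ in that norm. Hence
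\[
\tr\hat F\ge\eta^2/2-K(\eta y+y^2)\ge\eta^2/4-K_2y^2
\]
for a computable $K_2>0$. With $\gamma=1/(18K_2)$, the sum (\ref{eq:sum}) is at least $\gamma\eta^2/4+y^2/18$. The factors also have bounded operator norm, so $\sum_\omega\|r_\omega\|_F^2\le K(\eta^2+y^2)$. We can therefore compute $\kappa>0$, independent of $d$, such that
\[
\sum_\omega\re\tr r_\omega\ge\kappa\sum_\omega\|r_\omega\|_F^2
\]
whenever (i) fails. Let $J$ be given by Lemma \ref{lem:real} for these tests and this $\kappa$. Part (a) of that lemma shows that (iii) implies (i). The statement on periodic solutions follows from the characteristic polynomial of $J$.

Since (ii) implies (iii), it remains to derive (ii) from a zero $a\in\{0,\ldots,d-1\}^\nu$ of $p$. For each $l$, list the standard basis of $\mathbb R^d$ as $f_0,\ldots,f_{d-1}$ in an order with $f_{a_l}=e_1$. Define $V_l^0f_0=0$ and $V_l^0f_j=\sqrt j\,f_{j-1}$, so that $(V_l^0)^TV_l^0f_j=jf_j$. Every real square matrix is a product of two real symmetric matrices \cite{Bosch}, say $V_l^0=A_l^0B_l^0$. For small $t>0$, set
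\[
A_l=tA_l^0,\qquad B_l=tB_l^0,\qquad H_0=t^4I,\qquad W=t^4e_1e_1^T,
\]
and give each copy the value of its original. The $H_l$ are diagonal, and all the polynomials (\ref{eq:rel}) vanish. With $\lambda=t^{8D}$, we get $\gamma\hat F=-\lambda\gamma_1e_1e_1^T$, where $\gamma_1=\gamma/(2K_1^2)$.

Let $\Theta$ be the adjacency matrix of the path $1,\ldots,d$. The matrix $-\gamma_1e_1e_1^T+\ii\Theta$ is Hurwitz. Indeed, an eigenvector for an eigenvalue with nonnegative real part would have first entry zero. It would then be an eigenvector of $\Theta$, and the three-term recursion would force it to vanish. Put $Y_0=\lambda\Theta$ and $S=\lambda s_0I$ with $s_0>0$. As $t\to0$, the limits of the $r_\omega/\lambda$ are
\[
-\gamma_1e_1e_1^T+\ii\Theta+(q-1)s_0I,\qquad -s_0I,\qquad\ii\Theta-s_0I .
\]
They are all Hurwitz when $s_0$ is small, so Lemma \ref{lem:real}(b) gives (ii).
\end{proof}

We record two consequences. Both hold for nonnegative weights as well as for generalized Laplacians. The first is the case $p(a)=a-(N_0-2)$.

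\begin{corollary}
There are fixed $m<n$ such that, for every $N_0\ge2$, some $J\in\mathbb Q^{n\times n}$ admits a synchronizing network of $N$ compartments exactly when $N\ge N_0$. \hfill$\square$
\end{corollary}

\begin{corollary}
There are fixed $m<n$ for which no algorithm decides whether a given $J\in\mathbb Q^{n\times n}$ admits a synchronizing network of some size $N\ge2$. The least such $N$, when it exists, is not bounded by any computable function of $J$. \hfill$\square$
\label{cor:undec}
\end{corollary}

\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Matiyasevich}, there is an integer polynomial $p(u,a_1,\ldots,a_\nu)$ such that no algorithm decides, given $u\in\mathbb N$, whether $p(u,\cdot)$ has a zero in nonnegative integers. Apply Proposition \ref{prop:main} to $p(u,\cdot)$. For each fixed $N$, the Routh--Hurwitz criterion turns the design question into a system of real polynomial inequalities, whose solvability is decidable \cite{Tarski}. A computable bound on $N$ would therefore give an algorithm.
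\end{proof}

In particular, no finite system of linear matrix inequalities, with rational data computed from $J$, can be equivalent to synchronizability.

The networks constructed above may converge very slowly. For generalized Laplacians, undecidability persists even with a stability margin. Here we rely on two known results. A \emph{measurement} is a finite family of orthogonal projections $(\Pi_a)_a$ on $\mathbb C^d$ with sum $I$.
\begin{enumerate}
\item[(Q1)] The theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JiEtAl}, in its form for maximally entangled strategies, computes from a Turing machine finite sets of indices $u,a$ and a list of forbidden products $\Pi_{u,a}\Pi_{u',a'}$. If the machine halts, there are measurements $(\Pi_{u,a})_a$ in some finite dimension for which all forbidden products vanish. Otherwise, for all measurements in every dimension $d$, the squared Frobenius norms of these products sum to at least $d/2$.
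\item[(Q2)] Suppose that matrices $\Pi_a$ of norm at most $R$ satisfy $\Pi_a^*=\Pi_a=\Pi_a^2$, $\Pi_a\Pi_{a'}=0$ for $a\ne a'$, and $\sum_a\Pi_a=I$, each up to an error of Frobenius norm $\eta$. Then they lie within $K\eta$ of a measurement, where $K$ is an explicit function of $R$ and of the number of matrices \cite[Lemma 2.5]{FuEtAl}.
\end{enumerate}
Let $\alpha(M)$ denote the largest real part of an eigenvalue of $M$.

\begin{proposition}
Let $m$, $n$ and $J\in\mathbb Q^{n\times n}$ be the input, and admit all $N\ge2$ and all generalized Laplacians. No algorithm distinguishes inputs for which some network has $\alpha(M)\le-1$ from inputs for which every network has $\alpha(M)\ge1$. \hfill$\square$
\label{prop:gap}
\end{proposition}

\begin{proof}
Given a Turing machine, let $\rho_j$ now list the forbidden products in (Q1) and the polynomial relations in (Q2) for each $u$. Let $c_0I$ be the constant term of $\sum_j\rho_j^T\rho_j$, so that $c_0>0$. For a rational $t\in(0,\frac12]$, expand
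\[
F(X)=\sum_j\rho_j(X/t)^T\rho_j(X/t)-c_0I
\]
into monomials. Form $\hat F$, the tests (\ref{eq:tests}) and $J$ as before. The numbers $g$ and $q$ do not depend on $t$.

We first choose $t$. In the realization of $\mathcal G$, the matrix $A$ depends only on $g$ and $q$. Scale its $2\times2$ blocks so that their inputs and outputs each carry a factor $\sqrt\epsilon$. Since $\|G_\omega\|\le\frac12$, the norms of $B$ and $C$ are bounded in terms of $g$ and $q$ once $\epsilon$ is small. A Neumann series for the resolvent on $|s+1|=\frac12$ then gives a computable $t=t(g,q)$ with the following property. Whenever $\|\hat L\|\le2t$, exactly $(n-2q)d$ eigenvalues of $M$ lie inside that circle. Put $s_0=\gamma c_0/q$, with $\gamma$ so small that $s_0\le t$. Below, $K$ is independent of $\gamma$ and $\epsilon$, and $K'$ is independent of $\epsilon$.

Suppose that the machine halts. Regard the projections in (Q1) as real symmetric matrices of twice the size. Give the variables and their copies the values $t\Pi_{u,a}$, and put $Y_0=0$ and $S=s_0I$. Choose $T_k=X_k$ and $T_{g+k}=0$, so that $\|\hat L\|\le2t$. Every test is now a real multiple of $I$, with coefficient at most $-s_0+s_0^2$. By (\ref{eq:cluster}) and the bound on $\Psi-I$,
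\[
\alpha(M)\le\beta_1:=\epsilon(-s_0+K\gamma^2)+K'\epsilon^2
\]
for small $\epsilon$.

Suppose that the machine does not halt. By (Q1), and (Q2) with $R=1/t$, there is a computable $c_1>0$ such that $\tr F\ge(c_1-c_0)d$ for all symmetric contractions. Hence $\tr\hat F\ge(c_1-c_0)d-K\sqrt d\,y$. Insert this in (\ref{eq:sum}) and minimize over $y$. By (\ref{eq:trace}) and $\|r_\omega\|_F^2\le K'd$, averaging the real parts of the $qd$ eigenvalues near $\ii,\ldots,\ii q$ gives
\[
\alpha(M)\ge\beta_2:=\epsilon(-s_0+\gamma c_1/q-K\gamma^2)-K'\epsilon^2
\]
for every network. Choose $\gamma$ and then $\epsilon$ so that $\beta_1<\beta_2$. Finally, replace $J$ by $(2J-(\beta_1+\beta_2)I)/(\beta_2-\beta_1)$ and rescale the Laplacians. An algorithm for the stated problem would now decide halting.
\end{proof}

\section{Ring Circuit Example}
The dependence on $N$ is already visible in a ring of three first-order stages and one integrator:
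\begin{equation}
\dot x_1=-x_1+x_4,\qquad\dot x_2=-x_2+x_1,\qquad\dot x_3=-x_3+x_2,\qquad\dot x_4=x_3 .
\end{equation}
Here the subscripts label nodes of one circuit. Nodes $1$, $2$ and $3$ may each be joined to the like nodes of other circuits by a resistor network, and node $4$ is uncoupled. We show that \emph{$N$ such circuits can be synchronized if and only if $N$ is odd}. Since $N=2$ fails, commuting Laplacians fail for every $N$.

Eliminating the first three nodes gives
\begin{equation}
\det(sI-M)=\det\big(s(s+1+\hat L_1)(s+1+\hat L_2)(s+1+\hat L_3)-I\big).
\label{eq:ring}
\end{equation}
This monic polynomial equals $(-1)^{N-1}$ at $s=0$. For even $N$ it therefore has a positive root, whatever the graphs.

For odd $N$, it suffices to find connected graphs with nonnegative weights for which $\mathcal P=\hat L_1\hat L_2\hat L_3$ is Hurwitz. To see this, multiply all weights by $w$ and let $w\to\infty$. Then $M/w\to\diag(-\hat L_1,-\hat L_2,-\hat L_3,0)$, which accounts for $3d$ stable eigenvalues. With $s=z/w^3$, the polynomial (\ref{eq:ring}) tends to $\det(z\mathcal P-I)$, so the other $d$ eigenvalues are stable as well.

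We construct such graphs by adding two vertices at a time, starting from a single vertex. Given graphs on $N$ vertices, define
\[
u_1=e_1-e_{N+1},\quad u_2=e_{N+1}-e_{N+2},\quad u_3=e_{N+2}-e_1,\qquad
C_k=u_ku_k^T+\delta\sum_{j=1}^3u_ju_j^T .
\]
Each $C_k$ is the Laplacian of the same triangle, with a different dominant edge. Put $L_k'=(L_k\oplus0)+\epsilon C_k$. The space $1_{N+2}^\perp$ is the orthogonal sum of $1_N^\perp\oplus0$ and the plane $\mathcal Z$ of zero-sum vectors that are constant on the old vertices. For $\delta>0$, the compressions $\bar C_k$ to $\mathcal Z$ are positive definite.

The projections of $u_1,u_2,u_3$ onto $\mathcal Z$ have pairwise inner products $-1$, $-1$ and $-1/N$. Hence $\tr(\bar C_1\bar C_2\bar C_3)\to-1/N$ as $\delta\to0$. Fix a small $\delta>0$. Then this $2\times2$ product has negative trace and positive determinant, so it is Hurwitz. As $\epsilon\to0$, block inversion gives $\epsilon(\hat L_k')^{-1}\to0\oplus\bar C_k^{-1}$. The new product $\mathcal P'$ therefore satisfies
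\[
\mathcal P'\to\mathcal P\oplus0,\qquad\epsilon^3(\mathcal P')^{-1}\to0\oplus(\bar C_1\bar C_2\bar C_3)^{-1}.
\]
For small $\epsilon$, the first limit gives $N-1$ stable eigenvalues and the second gives the remaining two. This completes the induction.

\section{Designing diffusion in reaction-diffusion PDEs}
Let $\Omega$ be a bounded connected domain with smooth boundary, and let $1\le m<n$. Consider
\begin{equation}
\frac{\partial x_k}{\partial t}=(Jx)_k+\nabla\cdot(A_k(\xi)\nabla x_k)\quad(k\le m),\qquad
\frac{\partial x_k}{\partial t}=(Jx)_k\quad(k>m).
\label{eq:pde}
\end{equation}
The $A_k$ are symmetric, bounded and uniformly elliptic, and the normal component of each flux $A_k\nabla x_k$ vanishes on $\partial\Omega$. Let $\pi$ subtract the spatial mean. Partition $J$ into blocks $J_{11},J_{12},J_{21},J_{22}$, where $J_{22}$ belongs to the non-diffusing components. The destabilizing role of this block is well known \cite{MarciniakEtAl}. It makes the design question elementary, and we include the argument for comparison with Section 2.

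\begin{proposition}
The following are equivalent:
\begin{enumerate}
\item[(i)] for some $A_1,\ldots,A_m$ and $C,\beta>0$, all solutions of (\ref{eq:pde}) satisfy $\|\pi x(t)\|_{L^2}\le Ce^{-\beta t}\|\pi x(0)\|_{L^2}$;
\item[(ii)] $J_{22}$ is Hurwitz;
\item[(iii)] for some $\lambda_1,\ldots,\lambda_m>0$ and $P\succ0$, the inequalities of \cite{Shafi} hold:
\[
P\Big(J-\sum_k\lambda_kE_k\Big)+\Big(J-\sum_k\lambda_kE_k\Big)^TP\prec0,\qquad PE_k+E_kP\succeq0\quad(k\le m).
\]
\end{enumerate}
\hfill$\square$
\end{proposition}

\begin{proof}
Assume (i), and let $J_{22}\zeta=s\zeta$ with $|\zeta|=1$. On functions of mean zero, the diagonal diffusion operator $\mathcal L$ of the first $m$ components has a compact inverse. Take an orthonormal sequence $\varphi_j$ of mean zero. Then $y_j=-\mathcal L^{-1}(J_{12}\zeta\varphi_j)\to0$ in $L^2$. The generator $\mathcal A$ of (\ref{eq:pde}) satisfies
\[
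(\mathcal A-s)(y_j,\zeta\varphi_j)=\big((J_{11}-s)y_j,\ J_{21}y_j\big)\to0 .
\]
Thus $s$ is in the spectrum of $\mathcal A$ on functions of mean zero, and (i) forces $\re s<0$.

Assume (ii), and choose $P_2\succ0$ with $P_2J_{22}+J_{22}^TP_2\prec0$. A Schur complement shows that $P=\diag(I_m,P_2)$ satisfies (iii) when all $\lambda_k$ are large.

Assume (iii). Let $\lambda_*$ be the first positive Neumann eigenvalue of $-\Delta$ on $\Omega$, and take $A_k=(\lambda_k/\lambda_*)I$. Each nonconstant mode evolves under $J-\theta\sum_k\lambda_kE_k$ for some $\theta\ge1$. The matrix $P$ is a Lyapunov matrix for all of these with a common margin, which gives (i).
\end{proof}

On a domain, diffusion operators have unbounded spectrum, so the high-frequency modes always expose $J_{22}$. A finite network can avoid that regime. The effects found in Sections 2 and 3 all occur when $J_{22}$ is not Hurwitz.

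\section{Conclusion}
When some components do not diffuse, separate graphs for the others can synchronize linear compartments that no common graph can. The smallest successful network can encode the smallest solution of an arbitrary Diophantine equation, so the design problem has no computable exact criterion. Our values of $m$ and $n$ are large, and we have not tried to reduce them. The problem is decidable for $m=1$, and we do not know the least $m$ for which it becomes undecidable. We also do not know whether Proposition \ref{prop:gap} holds with nonnegative weights, or whether Corollary \ref{cor:undec} holds when directed graphs are admitted.

\end{document}
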